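\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\N}{\mathbf{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\phat}{\hat{p}}
\newcommand{\ptil}{\tilde{p}}
\newcommand{\lamhat}{\hat{\lambda}}
\newcommand{\lamtil}{\tilde{\lambda}}
\newcommand{\Om}{\underline{\Omega}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MISE}{\mathrm{MISE}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{A short proof of the error bounds for parallel Bayesian logspline density estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article we give a short, self-contained proof of the error bounds of Kotsiopoulos, Miroshnikov and Conlon for the product of logspline estimators of subset posterior densities. A single concavity argument shows that each estimator exists and bounds its total error. It needs neither Stone's theory nor the maximizer of the expected log-likelihood. We obtain the stated rates for the unnormalized, normalized and interpolated estimators at every point of an event whose complement has exponentially small probability. The original statements condition only on the existence of the estimators. We show that this has to be corrected: for splines of order at least two, the mean integrated squared error of the product estimator, given existence alone, is infinite.
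\end{abstract}

\noindent{\bf Keywords:} logspline density estimation, parallel algorithms, concavity, rates of convergence.

\medskip
\noindent{\bf Mathematics Subject Classification (2020):} 62G07, 62G20, 68W10.

\section{Introduction}

When a dataset is stored in $M$ pieces that cannot be merged, Bayesian inference can still be carried out without communication between machines. If the pieces are independent given the parameter and each receives the $M$-th root of the prior, then the full posterior $p$ is proportional to the product $p^*=p_1\cdots p_M$ of the subset posteriors. One draws $N_m$ samples from $p_m$, builds a density estimator $\phat_m$, and normalizes the product $\phat^*=\phat_1\cdots\phat_M$ to obtain an estimator $\phat$ of $p$.

Neiswanger et al.\ \cite{NWX} proposed this scheme with kernel estimators, and Miroshnikov and Savelev \cite{MS} analyzed its mean integrated squared error (MISE). Kotsiopoulos, Miroshnikov and Conlon \cite{KMC} study the version with logspline estimators. Their main result concerns positive $C^q$ densities, sample sizes $\N=(N_1,\dots,N_M)$ of order $n$, and about $n^\alpha$ knots, where $0<\alpha<1/2$. It is the conditional bound
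\begin{equation}\label{rate}
\MISE(p,\phat)=O\big(M^{2-2\beta}\|\N\|^{-2\beta}\big),\qquad \beta=\min\Big(\frac{1-\alpha}{2},\,\alpha q\Big),
\end{equation}
together with its analogue for an interpolated estimator $\ptil$. Their proof passes through an intermediate density $\bar p_m$, the maximizer of the expected log-likelihood. It imports a uniform bound for $\bar p_m-p_m$ from Stone \cite{Stone89}, and the existence of $\phat_m$ and bounds for $\phat_m-\bar p_m$ from Stone \cite{Stone90}.

For a single density there are shorter routes than Stone's. Barron and Sheu \cite{BS} use information projections. The simplest treatment we know, and the closest to ours, is the concavity method of Huang \cite{Huang}, extended by Huang and Su \cite{HS}. These works also construct $\bar p_m$, bound the two errors separately, and obtain rates in probability.

We dispense with $\bar p_m$. We remove the normalizing constant from the likelihood and expand the result around any good spline approximant of $\log p_m$. The expansion is the exact identity \eqref{identity}, with a random linear term and a deterministic remainder. The linear term carries the bias and the sampling error together, so concavity is used only once. The whole statistical argument is the one-page proof of Proposition \ref{core}. Our results are the following.
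\begin{itemize}
\item We prove \eqref{rate} and the accompanying bounds for $\phat^*$, the normalization constant and $\ptil$. They hold at every point of an event $G$ with $\PP(G)\ge1-Me^{-cn^\alpha}$; see Theorems \ref{T1}--\ref{T4}.
\item In \cite{KMC} the conditioning is on the larger event $\Om$ that the estimators exist. Read literally, \eqref{rate} is then false: its left side is infinite for every spline order $k\ge2$; see Proposition \ref{counter}. The cause is that \cite[Theorem 2.3]{KMC} asserts on the whole existence event bounds that Stone proves in probability. The event $G$ supplies the necessary correction.
\item The bound \eqref{rate} also holds given the observable event that $\phat$ exists and $\|\phat\|_\infty\le n$. The final bound for $\ptil$ holds given $\Om$ itself when the interpolation degree is at most $7$ and the step is at least a fixed negative power of $n$.
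\end{itemize}

The individual tools are known. The unnormalized likelihood is due to Silverman \cite{Silverman}. Localization by concavity is classical \cite{HP,Huang}; for recent finite-sample versions see Spokoiny \cite{Spokoiny}, who includes log-density estimation, and Lerasle and Roche \cite{LR}. Comparison with an arbitrary approximant is customary for sieve estimators \cite{WS}, and the net argument is standard \cite[Ch.~4]{Vershynin}. Our contribution is the short route that these tools give when combined, and the correction of the statement.

Sections \ref{prelim} and \ref{parallel} introduce the estimators and the hypotheses. The theorems are stated in Section \ref{main} and proved in Section \ref{proofs}. Section \ref{examples} contains the counterexample, which the proofs do not use. The Appendix proves the elementary facts on splines and interpolation that we need.

\section{Preliminaries}\label{prelim}

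After an affine change of variable, all densities live on $[0,1]$. Integrals and norms are taken over this interval.

\subsection{Logspline family of estimators}

Fix $k\ge1$ and knots $0=t_0<t_1<\dots<t_r=1$. Let $S$ be the space of splines of order $k$, that is, of $C^{k-2}$ functions that are polynomials of degree less than $k$ between consecutive knots. For $k=1$ these are step functions. The dimension of $S$ is $r+k-1$.

\begin{definition}
The \emph{logspline estimator} $\hat f$ based on $\theta_1,\dots,\theta_N$ is the maximizer of the likelihood among the probability densities $e^s$ with $s\in S$, whenever a maximizer exists.
\end{definition}

Following Silverman \cite{Silverman}, consider on all of $S$ the strictly concave function
\[
L(s)=\frac1N\sum_{i=1}^Ns(\theta_i)-\int e^s .
\]

\begin{lemma}\label{free}
The estimator $\hat f$ exists if and only if $L$ attains its maximum on $S$. In that case the maximizer is $\log\hat f$.
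\end{lemma}

\begin{proof}
Write $s=\sigma+a$ with $a$ constant and $\int e^\sigma=1$. Then $L(s)=N^{-1}\sum_i\sigma(\theta_i)+(a-e^a)$, and $a-e^a$ is largest exactly at $a=0$.
\end{proof}

\subsection{Distance from the set of splines}

Let $\bar h$ and $\underline h$ be the largest and smallest distances between consecutive knots. The following textbook facts are proved in the Appendix.

\begin{lemma}\label{spline}
{\rm(a)} If $g\in C^q[0,1]$ and $1\le q\le k$, then $\|g-s\|_\infty\le(k\bar h)^q\|g^{(q)}\|_\infty$ for some $s\in S$.

{\rm(b)} There is a constant $C_k$ such that every $u\in S$ satisfies
\[
\|u\|_\infty\le C_k\,\underline h^{-1/2}\|u\|_2,\qquad \|u^{(j)}\|_\infty\le C_k\,\underline h^{-j}\|u\|_\infty\quad(1\le j\le k-2).
\]
\end{lemma}

\section{Parallel logspline estimators}\label{parallel}

We write $a_n\asymp b_n$ if $a_n/b_n$ stays between two positive constants. The following conditions are implied by hypotheses (H0)--(H5) of \cite{KMC} and the standing assumption there that the densities are positive.
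\begin{itemize}
\item[\bf(H0)] The probability densities $p_1,\dots,p_M$ are positive and of class $C^q$ on $[0,1]$, where $1\le q\le k$.
\item[\bf(H1)] We draw $N_m\asymp n$ samples from $p_m$, and all samples are independent.
\item[\bf(H2)] The $m$-th subset uses a spline space $S_m$ of order $k$ whose knot distances are all $\asymp1/J$, where $J=J(n)\to\infty$ and $J^2/n\to0$. In particular $\dim S_m\asymp J$.
\item[\bf(H3)] $J\asymp n^\alpha$ for some $0<\alpha<1/2$.
\end{itemize}

\begin{definition}
Let $\phat_m$ be the logspline estimator of $p_m$, and let $\Om$ be the event that all $\phat_m$ exist. Set
\[
p^*=\prod_{m=1}^Mp_m,\quad\lambda=\int p^*,\quad p=\frac{p^*}{\lambda},\qquad
\phat^*=\prod_{m=1}^M\phat_m,\quad\lamhat=\int\phat^*,\quad\phat=\frac{\phat^*}{\lamhat}.
\]
For an event $E\subset\Om$ we write $\MISE(f,g\mid E)=\EE\big[\|f-g\|_2^2\mid E\big]$.
\end{definition}

The positive constants $c,C$ may change from line to line. They never depend on $n$, on the samples, or on the interpolation step. All statements are for $n$ beyond a deterministic threshold. As in \cite{KMC}, the number $M$ is fixed, and constants may depend on $M$ and on the densities. Thus $M^{1-\beta}\|\N\|^{-\beta}\asymp n^{-\beta}$, and we display powers of $M$ only to match \cite{KMC}.

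We measure errors by
\[
\eps=\sqrt{J/n}+J^{-q}\sum_{m=1}^M\big\|(\log p_m)^{(q)}\big\|_\infty .
\]
By (H2) and $q\ge1$,
\begin{equation}\label{eps}
\eps\sqrt J\to0\qquad\text{and}\qquad n\eps^2\ge J .
\end{equation}
Under (H3) we have $\eps\le Cn^{-\beta}$, with $\beta$ as in \eqref{rate}.

\section{Main results}\label{main}

Theorems \ref{T1}--\ref{T4} correspond to the theorems with the same numbers in \cite{KMC}.

\subsection{Error bound for the unnormalized estimator}

\begin{theorem}\label{T1}
Under {\rm(H0)--(H2)} there is an event $G=G_n\subset\Om$ with the following properties.
\begin{itemize}
\item[\rm(a)] $\PP(G)\ge1-Me^{-J}$. In particular $\PP(\Om)\to1$.
\item[\rm(b)] Everywhere on $G$ we have $\|\phat^*-p^*\|_2\le C\eps$.
\item[\rm(c)] If {\rm(H3)} holds, then $\MISE(p^*,\phat^*\mid G)=O(M^{2-2\beta}\|\N\|^{-2\beta})$. The exponent $\beta$ is largest at $\alpha_{opt}=1/(2q+1)$, where it equals $\beta_{opt}=q/(2q+1)$.
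\end{itemize}
\end{theorem}

The same event $G$ is used in the remaining theorems.

\subsection{Error bound for the normalized estimator}

\begin{theorem}\label{T2}
Assume {\rm(H0)--(H3)}.
\begin{itemize}
\item[\rm(a)] Everywhere on $G$ we have $|\lamhat/\lambda-1|+\|\phat-p\|_2\le CM^{1-\beta}\|\N\|^{-\beta}$.
\item[\rm(b)] The bound
\[
\MISE(p,\phat\mid E)=O\big(M^{2-2\beta}\|\N\|^{-2\beta}\big)
\]
holds for $E=G$ and for $E=\Om\cap\{\|\phat\|_\infty\le n\}$. If $k=1$, it also holds for $E=\Om$.
\end{itemize}
\end{theorem}

\subsection{Error bound for the interpolated estimator}

Let $1\le l\le k-3$. Divide $[0,1]$ into equal blocks, and each block into $l$ steps of length $\Delta x$, with nodes $x_i=i\Delta x$. Let $Ig$ be the function that on each block is the Lagrange polynomial of degree at most $l$ interpolating $g$ at the nodes. Set
\[
\ptil^*=I\phat^*,\qquad\lamtil=\int\ptil^*,\qquad\ptil=\ptil^*/\lamtil .
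\]
We assume that $\Delta x\le\delta$ for a small constant $\delta>0$ independent of $n$. Smallness of $\Delta x$ is also implicit in the proof in \cite{KMC}.

\begin{theorem}\label{T3}
Under {\rm(H0)--(H3)}, everywhere on $G$,
\[
\|\phat^*-\ptil^*\|_2+|\lamhat-\lamtil|+\|\phat-\ptil\|_2\le C\big(M\|\N\|^\alpha\Delta x\big)^{l+1}.
\]
\end{theorem}

\begin{theorem}\label{T4}
Assume {\rm(H0)--(H3)}.
\begin{itemize}
\item[\rm(a)] We have
\[
\MISE(p,\ptil\mid G)\le C\Big[M^{2-2\beta}\|\N\|^{-2\beta}+\big(M\|\N\|^\alpha\Delta x\big)^{2(l+1)}\Big].
\]
If $\alpha=\alpha_{opt}$ and $\Delta x=O\big(\|\N\|^{-\beta_{opt}(\frac1{l+1}+\frac1q)}\big)$, the right side is $O(M^{2-2\beta_{opt}}\|\N\|^{-2\beta_{opt}})$.
\item[\rm(b)] If $l\le7$ or $l=9$, and $\Delta x\ge n^{-\kappa}$ for some fixed $\kappa$, then {\rm(a)} also holds with $\Om$ in place of $G$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (a) covers every degree $l\le k-3$. For the degrees omitted in (b), some quadrature weights are negative and nothing keeps $\lamtil$ away from zero outside $G$. For those degrees we make no claim given $\Om$.
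\end{remark}

\section{Proof of error estimate theorems}\label{proofs}

\subsection{Proof of the error bound for the unnormalized estimator}

\begin{proposition}\label{core}
Assume {\rm(H0)--(H2)}. For each $m$ there is an event $G_m$, determined by the $m$-th sample, such that $\PP(G_m)\ge1-e^{-J}$ and, on $G_m$, the estimator $\phat_m$ exists and satisfies
\[
\|\log\phat_m-\log p_m\|_2\le C\eps,\qquad\|\log\phat_m-\log p_m\|_\infty\le C\eps\sqrt J .
\]
\end{proposition}

\begin{proof}
Write $f=p_m$, $S=S_m$ and $N=N_m$, and let $\theta_1,\dots,\theta_N$ be the sample. By Lemma \ref{spline}(a), choose $s_0\in S$ with $\|s_0-\log f\|_\infty\le C\eps$. Then $g=e^{s_0}$, which need not integrate to one, satisfies $\|g-f\|_\infty\le C\eps$ and $g\ge\gamma:=\frac12\min f$. For all $u\in S$,
\begin{equation}\label{identity}
L(s_0+u)-L(s_0)=D(u)-\int g\,(e^u-1-u),\qquad D(u):=\frac1N\sum_{i=1}^Nu(\theta_i)-\int ug .
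\end{equation}
If $\|u\|_2$ is a fixed multiple of $\eps$, then $\|u\|_\infty\le C\eps\sqrt J\le1$ by Lemma \ref{spline}(b) and \eqref{eps}, and hence
\begin{equation}\label{quad}
u^2/3\le e^u-1-u\le u^2 .
\end{equation}

\emph{Step 1: the linear term.} Let $U=\{u\in S:\|u\|_2=\eps\}$. For $u\in U$, the upper bound in \eqref{quad} gives
\[
\EE e^{u(\theta_1)}\le1+\int ug+\int u(f-g)+\int u^2f\le\exp\Big(\int ug+C_1\eps^2\Big).
\]
By independence $\EE e^{ND(u)}\le e^{C_1N\eps^2}$, so Markov's inequality gives
\[
\PP\big(D(u)>A\eps^2\big)\le e^{-(A-C_1)N\eps^2}.
\]
Let $U_0$ be a maximal $\eps/2$-separated subset of $U$. The open balls of radius $\eps/4$ around its points are disjoint and lie in a ball of radius $5\eps/4$, so $|U_0|\le5^{\dim S}\le e^{CJ}$. Since $N\eps^2\ge cJ$, we can fix the constant $A$ so large that
\[
G_m:=\big\{D(u)\le A\eps^2\text{ for all }u\in U_0\big\}
\]
has probability at least $1-e^{-J}$. Every point of $U$ is within $\eps/2$ of $U_0$, and $D$ is linear. Thus on $G_m$ we have $\max_UD\le A\eps^2+\frac12\max_UD$, which gives
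\begin{equation}\label{lin}
D(u)\le2A\eps\|u\|_2\qquad\text{for all }u\in S .
\end{equation}

\emph{Step 2: concavity.} Put $R=7A/\gamma$. On $G_m$, if $\|u\|_2=R\eps$, then \eqref{identity}, \eqref{lin} and the lower bound in \eqref{quad} give
\[
L(s_0+u)-L(s_0)\le R\eps^2\,(2A-\gamma R/3)<0 .
\]
So the maximum of $L$ over the ball $\|s-s_0\|_2\le R\eps$ is attained at an interior point. By concavity it is a global maximum. By Lemma \ref{free}, $\phat_m$ exists and $\|\log\phat_m-s_0\|_2\le R\eps$. Lemma \ref{spline}(b) gives $\|\log\phat_m-s_0\|_\infty\le C\eps\sqrt J$. Both claims follow, since $\|s_0-\log f\|_\infty\le C\eps$.
\end{proof}

\begin{remark}
The net serves to give a fixed constant and an exponential tail. For a rate in probability, as in \cite{BS,Huang}, Step 1 reduces to one line. In an orthonormal basis $(\phi_j)$ of $S$, the squared norm of $D$ is $\sum_jD(\phi_j)^2$, whose mean is at most $\|f\|_\infty\dim S/N+\|f-g\|_2^2\le C\eps^2$.
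\end{remark}

\begin{proof}[\bf Proof of Theorem \ref{T1}]
Let $G=G_1\cap\dots\cap G_M$. Part (a) is the union bound. On $G$, the function $w=\log(\phat^*/p^*)=\sum_m(\log\phat_m-\log p_m)$ satisfies $\|w\|_2\le CM\eps$ and $\|w\|_\infty\le CM\eps\sqrt J\le1$. Hence $|\phat^*-p^*|=p^*|e^w-1|\le2p^*|w|$, and
\begin{equation}\label{prod}
\|\phat^*-p^*\|_2\le C\eps,\qquad\|\phat^*-p^*\|_\infty\le C\eps\sqrt J .
\end{equation}
This proves (b). Part (c) follows from $\eps\le Cn^{-\beta}$; the optimal $\alpha$ solves $(1-\alpha)/2=\alpha q$.
\end{proof}

\subsection{Proof of the error bound for the normalized estimator}

\begin{proof}[\bf Proof of Theorem \ref{T2}]
We have
\begin{equation}\label{norm}
|\lamhat-\lambda|\le\|\phat^*-p^*\|_2,\qquad\lamhat\,(\phat-p)=(\phat^*-p^*)-(\lamhat-\lambda)\,p .
\end{equation}
On $G$, the first relation and \eqref{prod} give $|\lamhat-\lambda|\le C\eps$, so $\lamhat\ge\lambda/2$. The second then gives $\|\phat-p\|_2\le C\eps$. This proves (a), and (b) for $E=G$.

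Suppose now that $G\subset E\subset\Om$ and that an estimator $g$ satisfies $\|g\|_\infty\le Cn^\kappa$ on $E$, with $\kappa>0$ fixed. Splitting $E$ into $G$ and $E\setminus G$ gives
\begin{equation}\label{enlarge}
\MISE(p,g\mid E)\le\MISE(p,g\mid G)+Cn^{2\kappa}e^{-J},
\end{equation}
and the last term is $O(n^{-1})$ by (H3). This applies to $g=\phat$ and $E=\Om\cap\{\|\phat\|_\infty\le n\}$, which contains $G$ by \eqref{prod}. If $k=1$, then on $\Om$ each $\phat_m$ is a histogram with no empty cell. Hence $1/N_m\le\phat_m\le CJ$ and $\|\phat\|_\infty\le Cn^{2M}$, so \eqref{enlarge} applies to $E=\Om$.
\end{proof}

\subsection{Proof of the error bound for the interpolated estimator}

\begin{proof}[\bf Proof of Theorem \ref{T3}]
On $G$ the splines $\log\phat_m$ are bounded by a constant. By Lemma \ref{spline}(b), the function $x\mapsto\sum_m\log\phat_m(x/J)$ and its derivatives up to order $l+1\le k-2$ are bounded by a constant on $[0,J]$. The same is then true of its exponential $\phat^*(x/J)$. Thus $\|(\phat^*)^{(l+1)}\|_\infty\le CJ^{l+1}$, and the interpolation bound of Lemma \ref{lagrange} gives
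\[
|\lamtil-\lamhat|\le\|\ptil^*-\phat^*\|_2\le C(J\Delta x)^{l+1}.
\]
The same lemma and \eqref{prod} give
\[
|\lamtil-\lambda|\le\|I(\phat^*-p^*)\|_\infty+\|Ip^*-p^*\|_\infty\le C(\eps\sqrt J+\Delta x),
\]
so $\lamtil\ge\lambda/2$ if $\delta$ is small enough. As in \eqref{norm}, $\lamtil(\ptil-\phat)=(\ptil^*-\phat^*)-(\lamtil-\lamhat)\phat$. Since $\|\phat\|_2\le C$ on $G$, we get $\|\ptil-\phat\|_2\le C(J\Delta x)^{l+1}$. Finally, $J\asymp\|\N\|^\alpha$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T4}]
The inequality in (a) follows from $\|p-\ptil\|_2^2\le2\|p-\phat\|_2^2+2\|\phat-\ptil\|_2^2$ and Theorems \ref{T2} and \ref{T3}. Since $\alpha_{opt}=\beta_{opt}/q$, the stated choice of $\Delta x$ gives $(\|\N\|^{\alpha_{opt}}\Delta x)^{l+1}=O(\|\N\|^{-\beta_{opt}})$.

For (b), note that $\lamtil$ is the composite closed Newton--Cotes rule of degree $l$ applied to $\phat^*$. The weights of this rule are positive for $l\le7$ and $l=9$ \cite{EoM}. Hence, everywhere on $\Om$, we have $\lamtil\ge c\,\Delta x\max_i\phat^*(x_i)$, while $\|\ptil^*\|_\infty\le C\max_i\phat^*(x_i)$ by Lemma \ref{lagrange}. Therefore $\|\ptil\|_\infty\le C/\Delta x\le Cn^\kappa$, and \eqref{enlarge} applies to $E=\Om$.
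\end{proof}

\section{Examples}\label{examples}

\subsection{Infinite error given existence alone}

An isolated sample point at distance $\tau$ from the boundary forces the estimator to have a spike of width $O(\tau)$. Such samples are rare, but they make the expected squared error diverge.

\begin{proposition}\label{counter}
Assume {\rm(H0)--(H2)} and $k\ge2$. Then, for every $M\ge1$ and all large $n$,
\[
\MISE(p^*,\phat^*\mid\Om)=\MISE(p,\phat\mid\Om)=\infty .
\]
\end{proposition}

\begin{proof}
Fix a large $n$; in this proof constants may depend on $n$. Let $t_i$ be the knots and $\theta_1,\dots,\theta_N$ the sample of the first subset. The splines that vanish on $[t_2,1]$ are spanned by
\[
v_0(\theta)=(1-\theta/t_1)_+^{k-1},\qquad v_1(\theta)=(1-\theta/t_2)_+^{k-1}-v_0(\theta).
\]
We have $0\le v_0\le1$, $v_1(0)=0<v_1'(0)$, and $v_1>0$ on $(0,t_2)$. Consequently
\begin{equation}\label{v}
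c\,\theta\,v_0(\theta)\le v_1(\theta)\le C\theta\qquad(0\le\theta\le1).
\end{equation}
Let $F$ be the event that $\theta_2,\dots,\theta_N$ are distinct and lie in $(t_2,1)$, with at least $k$ of them in each knot interval there. It has positive probability because $N/J\to\infty$. Suppose that $F$ occurs and that $\tau:=\theta_1\in(0,t_1/2)$.

\emph{The estimator $\phat_1$ exists.} We claim that $L(\rho u)\to-\infty$ as $\rho\to\infty$ for every nonzero $u\in S_1$. If $u$ is positive somewhere, this holds because $\int e^{\rho u}$ grows exponentially. If $u\le0$, it holds unless $u$ vanishes at all sample points. In that case $u=0$ on $[t_2,1]$, so $u=a_0v_0+a_1v_1$. Evaluation at $0$ and $t_1$ gives $a_0,a_1\le0$, and then $u(\tau)=0$ forces $u=0$. This proves the claim. The closed convex set $\{L\ge L(0)\}$ therefore contains no ray from $0$. So it is compact, and $L$ attains its maximum.

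\emph{It has a spike.} Differentiating $L$ at its maximizer gives $\int u\,\phat_1=N^{-1}\sum_iu(\theta_i)$ for all $u\in S_1$. Put $\eta=2^{-k}/N$. Taking $u=v_0$ and $u=v_1$ and using \eqref{v}, we get
\[
\int v_0\,\phat_1=\frac{v_0(\tau)}N\ge2\eta,\qquad\int\theta\,v_0\,\phat_1\le C\int v_1\,\phat_1=\frac{Cv_1(\tau)}N\le K\tau
\]
for a constant $K$. The region $\theta>K\tau/\eta$ thus contributes at most $\eta$ to the first integral. So $\phat_1$ has mass at least $\eta$ on $[0,K\tau/\eta]$, and the Cauchy--Schwarz inequality gives $\|\phat_1\|_2^2\ge\eta^3/(K\tau)$.

\emph{The expectation diverges.} On $G_2\cap\dots\cap G_M$ the product $\phat_2\cdots\phat_M$ lies between two positive constants, by Proposition \ref{core}. Hence $\phat^*\ge c\,\phat_1$, $\lamhat\le C$ and $\phat\ge c\,\phat_1$ there. The event $F\cap G_2\cap\dots\cap G_M$ has positive probability and is independent of $\theta_1$. Therefore both $\EE[\|\phat^*\|_2^2\mid\Om]$ and $\EE[\|\phat\|_2^2\mid\Om]$ are at least
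\[
c\int_0^{t_1/2}\frac{p_1(\tau)}{\tau}\,d\tau=\infty .
\]
Since $p^*$ and $p$ are bounded, the proposition follows.
\end{proof}

\subsection{The interpolation step and the normalization constant}

Some lower bound on $\Delta x$ is necessary in Theorem \ref{T4}(b). For fixed $n$, at each point of $\Om$ we have $\ptil\to\phat$ uniformly as $\Delta x\to0$. By Fatou's lemma and Proposition \ref{counter}, $\MISE(p,\ptil\mid\Om)\to\infty$.

The pointwise bound for $\lamhat$ does not extend to $\Om$ either. Take $k=1$, $M=2$ and $J$ equal cells. With positive probability, each sample has exactly one point in every cell but the first. Both estimators then exist and are at least $J/2$ on the first cell, so $\lamhat\ge J/4$.

\section{Appendix}

\subsection{B-splines}

The B-splines $B_j\in S$ are nonnegative and sum to one, and each is supported in an interval of length at most $k\bar h$ \cite[Ch.~IX]{deBoor}. The argument for part (a) below is the one in \cite[Ch.~XII]{deBoor}.

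\begin{proof}[\bf Proof of Lemma \ref{spline}]
(a) Choose $\xi_j$ in the support of $B_j$. For a Lipschitz function $g$,
\[
\Big|g(\theta)-\sum_jg(\xi_j)B_j(\theta)\Big|\le\sum_j|g(\theta)-g(\xi_j)|B_j(\theta)\le k\bar h\,\|g'\|_\infty .
\]
This settles $q=1$. For $q\ge2$, induction gives a spline $\sigma$ of order $k-1$ with $\|g'-\sigma\|_\infty\le(k\bar h)^{q-1}\|g^{(q)}\|_\infty$. An antiderivative $s_1$ of $\sigma$ lies in $S$, and we apply the display to $g-s_1$.

(b) All norms on the polynomials of degree less than $k$ on $[0,1]$ are equivalent, and differentiation is a bounded operator on this space. Rescale to each knot interval.
\end{proof}

\subsection{Lagrange interpolation}

\begin{lemma}\label{lagrange}
There is a constant $C_l$ such that $\|Ig\|_\infty\le C_l\max_i|g(x_i)|$ for every $g$, and
\[
\|g-Ig\|_\infty\le C_l\,(\Delta x)^j\|g^{(j)}\|_\infty\qquad\text{for }g\in C^j[0,1],\ 1\le j\le l+1 .
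\]
\end{lemma}

\begin{proof}
On each block, the Lagrange basis polynomials are rescaled copies of $l+1$ fixed polynomials. This gives the first bound, block by block. For the second, let $T$ be the Taylor polynomial of $g$ of degree $j-1$ at an endpoint of a block. On that block $g-Ig=(g-T)-I(g-T)$ and $|g-T|\le(l\Delta x)^j\|g^{(j)}\|_\infty$.
\end{proof}

\end{document}
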